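# Exact Minimax Bounds for Transductive Learning and Their Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Local complexities give upper bounds on the excess risk of transductive learning. We prove that a local complexity also determines the smallest excess risk that any learner can achieve. Fix the features of $m+u$ points, let an adversary choose their labels, and split them at random into $m$ training points and $u\le m$ test points. Let $\mathfrak C_u$ be the largest expected advantage of the test oracle over the Bayes predictor when the labels are independent coin flips with known biases. For the squared loss, the logistic loss and their relatives, and for every convex class whose fitted means stay inside the label range, the minimax excess risk lies between $\mathfrak C_u$ and $(1+Cu/m)\mathfrak C_u$. This holds for every feature collection and has no additive remainder. It gives the minimax rate whenever $u\le m$ and the exact minimax constant when $u=o(m)$. The order $u/m$ is optimal, and empirical risk minimization can miss the constant. A version with an additive remainder needs neither convexity nor a Bernstein condition. The proof couples arbitrary labels with independent ones and pays for the coupling with the progress of a Bayes learner.

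We give two applications. For the logarithmic loss, a square-root version of the Shtarkov sum determines the minimax leave-one-out excess risk within a factor of $24$, for every model whose members agree at some feature value. For transductive kernel learning, we find the minimax rate for every Gram matrix and all $m,u$, up to an additive $1/\min\{u,m\}$. The known spectral bound is optimal for $u\le m$ and can be improved polynomially for $u\gg m$.

## 1 Introduction

In transductive learning, a fixed sample is split at random into $m$ labeled and $u$ unlabeled points, and the learner is evaluated on the unlabeled points [1, 2]. Tolstikhin, Blanchard and Kloft [3] brought local Rademacher complexity [4] to this setting. Yang [5, 6] removed the imbalance factors and logarithmic terms from the resulting bounds. Under a Bernstein condition, the latest result [6, Theorem 4.4] states that, with probability at least $1-3e^{-x}$,

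$$
\textsf{Excess Risk of ERM}\ \le\ \mathcal O\Big(\textsf{Fixed Point of Local Complexity}+\frac{x}{\min\{u,m\}}\Big). \tag{1.1}
$$

Here ERM is empirical risk minimization. The excess risk is measured against the test oracle, the member of the class with the smallest test loss.

The bound (1.1) has the same form as its inductive counterpart. That does not show that it is optimal, since a transductive learner knows the test features and may predict outside the class. The minimax results for random splits that we know concern classification [7, 8, 9]. It is therefore natural to ask whether local complexity measures the difficulty of the problem itself, and how precisely.

Our main result, Theorem 4.3, answers both questions. For convex classes and $u\le m$,

$$
\textsf{Minimax Excess Risk}\ =\ \Big(1+\mathcal O\Big(\frac um\Big)\Big)\times\textsf{Independent-Label Complexity}. \tag{1.2}
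$$

The complexity in (1.2) involves no learner and no training set. For the squared loss it is an offset Rademacher average with biased signs. The hidden constant depends only on the loss and the range of the class. Thus adversarial labels are harder than independent coin flips by a factor of at most $1+\mathcal O(u/m)$. As a consequence, the fixed point in (1.1) has the minimax order for every such class and every feature collection.

The lower bound in (1.2) is elementary. The difficulty is the upper bound with leading constant one, which is false for ERM (Example 4.5). Our starting point is that conditioning on random coordinates makes the remaining coordinates nearly independent [10, 11]. Used directly, this gives an additive error depending only on $u/m$, which swamps a risk of order $1/u$ unless $m$ is polynomially larger than $u$. We localize the argument so that the error becomes a fraction of the risk itself.

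Section 5 contains two applications. The first treats the unbounded logarithmic loss. The second determines the minimax rate of transductive kernel learning, including the regime $u>m$.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $n=m+u$ and $N=\min\{u,m\}$. For a function $g$ on $[n]$ and nonempty $B\subseteq[n]$, put $P_Bg=|B|^{-1}\sum_{i\in B}g(i)$, $P_n=P_{[n]}$ and $\langle g,g'\rangle_n=P_n(gg')$. Products of functions are pointwise. The variables $\sigma_i$ are independent uniform signs, independent of everything else. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

## 2 Problem Setup of Transductive Learning

The $n$ features are fixed and known, so a predictor is a vector $f\in\mathbb R^n$. The class $\mathcal F\subseteq[-b,b]^n$ is nonempty and compact, with $b>0$. An adversary fixes labels $y\in[-1,1]^n$, and we write $\ell_f(i)=\ell(f_i,y_i)$.

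The test set $Z$ is a uniform $u$-subset of $[n]$, and $\bar Z$ is its complement. A learner observes $\bar Z$ and $y_{\bar Z}$ and returns any $\hat f\in\mathbb R^n$. Its excess risk, defined as in [3, 6], and the minimax excess risk are

$$
\mathcal E(\hat f)=P_Z\ell_{\hat f}-\min_{f\in\mathcal F}P_Z\ell_f,
\qquad
\mathcal T(m,u)=\inf_{\hat f}\ \sup_{y\in[-1,1]^n}\mathbb E\,\mathcal E(\hat f).
$$

The following assumption is in force everywhere except Section 5.1.

**Assumption 1.** The loss is $\ell(a,y)=A(a)-ay$. The function $A$ is twice continuously differentiable, $0<A''\le1$, $\inf_a\{A(a)-|a|\}>-\infty$, and $|A'|<1$ on $[-b,b]$.

Terms depending only on $y$ cancel in $\mathcal E$. The assumption therefore covers the squared loss $\frac12(a-y)^2$ with $b<1$. It also covers the logistic loss $\log(1+e^{-2ay})$ on labels $\pm1$, with any $b$. The minimax value is the same for labels in $\{-1,1\}$ as for labels in $[-1,1]$ (Lemma B.1). We use the constants

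$$
\alpha=\min_{[-b,b]}A'',\qquad \beta=1-\max_{[-b,b]}|A'|,\qquad \nu=\frac{\alpha}{144},\qquad \gamma=\min\Big\{\frac\nu4,\frac1{16b}\Big\}.
$$

Unless stated otherwise, $C$ denotes a constant depending only on $\alpha,\beta,b$.

## 3 Summary of Main Results

### 3.1 Basic Definitions

Let $\underline\ell(\eta)=\inf_a\ell(a,\eta)$ be the Bayes risk of a label with mean $\eta\in[-1,1]$. In the first two definitions, $B$ is a uniform $k$-subset of $[n]$.

**Definition 3.1 (Independent-label complexity).** For $\eta\in[-1,1]^n$, let $Y_i\in\{-1,1\}$ be independent with means $\eta_i$, and independent of $B$. Set

$$
\mathfrak C_k=\sup_{\eta\in[-1,1]^n}\mathbb E\,\sup_{f\in\mathcal F}\ \frac1k\sum_{i\in B}\big[\underline\ell(\eta_i)-\ell(f_i,Y_i)\big].
$$

For the squared loss,

$$
\mathfrak C_k=\sup_\eta\mathbb E\sup_{f\in\mathcal F}P_B\big[(Y-\eta)(f-\eta)-\tfrac12(f-\eta)^2\big].
$$

The negative quadratic term localizes the class around $\eta$.

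**Definition 3.2 (Offset Rademacher complexity, after [12]).**

$$
\mathfrak W_k=\sup_{f_0\in\mathcal F}\mathbb E\,\sup_{f\in\mathcal F}P_B\big[\sigma(f-f_0)-\gamma(f-f_0)^2\big],
\qquad \varepsilon_k=3(4+16b\nu)\,\mathfrak W_k .
$$

**Definition 3.3 (Learning curve and oracle curve).** Let $y$ have a prior $\pi$ on $\{-1,1\}^n$. Independently of $y$, let $T$ be a uniform $t$-subset, $I$ a uniform index outside $T$, and $B$ a uniform $k$-subset. Set

$$
H(t)=\mathbb E\,\underline\ell\big(\mathbb E[y_I\mid I,T,y_T]\big),\qquad \Lambda(k)=\mathbb E\min_{f\in\mathcal F}P_B\ell_f .
$$

### 3.2 Main Results

Theorem 4.1 gives an explicit pilot learner with excess risk $\mathcal O(\mathfrak W_N)$ for every class. Theorem 4.2 uses the pilot to compare arbitrary labels with independent ones. Theorem 4.3 iterates that comparison. Table 1 places these results and the applications next to those of [6].

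**Table 1.** The bounds from [6] hold with probability $1-3e^{-x}$. The other rows concern expected excess risk. The spectral terms $r$ and $\rho$ are defined in Section 5.2, and $\mathsf S_n$ in Section 5.1.

| Result | Conditions | Bound | Matching lower bound |
|---|---|---|---|
| [6, Theorem 4.4] | Bernstein condition | $\mathcal O(\text{fixed point}+x/N)$ | none given |
| Theorem 4.3 | any class | $\mathfrak C_u+\mathcal O(N\mathfrak W_N/m)$ | for the first term |
| Theorem 4.3 | convex class, $u\le m$ | $(1+\mathcal O(u/m))\,\mathfrak C_u$ | with constant one |
| Theorem 5.1 | logarithmic loss, leave-one-out, a neutral feature | $12\,\mathsf S_n/n$ | within a factor $24$ |
| [6, Theorem 5.2] | kernel ball | $\mathcal O(\min_Qr(u,m,Q)+x/N)$ | none given |
| Theorem 5.2 | kernel ball, squared loss | $\mathcal O(\min_Q\rho(u,m,Q))$ | up to constants and $1/N$ |

## 4 Minimax Excess Risk for Generic Transductive Learning

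### 4.1 A Pilot Bound Without a Bernstein Condition

Given labels on a set $S$, let $\hat\theta$ minimize

$$
\tfrac12P_S\ell_{\bar\theta}+\tfrac12\int P_S\ell_f\,d\theta(f),\qquad \text{where }\bar\theta=\int f\,d\theta(f),
$$

over probability measures $\theta$ on $\mathcal F$. The pilot is $\tilde f=\int f\,d\hat\theta(f)$. This is $Q$-aggregation [13] without a prior term.

**Theorem 4.1 (Pilot bound).** Let $2k\le n$, and let $(S,Z)$ be a uniform pair of disjoint $k$-subsets of $[n]$. For every $y\in[-1,1]^n$,

$$
\mathbb E\sup_{g\in\mathcal F}\Big\{P_Z(\ell_{\tilde f}-\ell_g)+\frac\nu2P_Z(\tilde f-g)^2\Big\}\le\varepsilon_k. \tag{4.1}
$$

**Proof roadmap for Theorem 4.1.** We apply the optimality condition for $\hat\theta$ at $g$ and at a full-sample minimizer $f_0$. The average of the two inequalities localizes both $\hat\theta$ and $g$ around the deterministic point $f_0$. Symmetrization with offsets then controls the remaining processes. See Appendix B.2.

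### 4.2 Comparison with Independent Labels

The next result says that either the Bayes excess risk is already close to $\mathfrak C_u$, or $u$ further labels reduce it substantially.

**Theorem 4.2 (One-step comparison).** Let $u\le m$, and let $\pi$ be a prior with $H(m)\ge\Lambda(u)$. Put $c_*=16(\nu^{-1/2}+b)/\beta$. For every integer $t$ with $u\le t\le m-u$,

$$
H(t+u)-\Lambda(u)\ \le\ \mathfrak C_u+c_*\sqrt{\varepsilon_u\,\big(H(t)-H(t+u)\big)}. \tag{4.2}
$$

**Proof roadmap for Theorem 4.2.** Appendix B.3 proceeds as follows.

- **Decouple the test labels.** Given $t$ labels, a sequential coupling in the style of Marton [14] makes the test labels independent. Its cost is controlled by $H(t)-H(t+u)$.
- **Remove the dependence on the test set.** The resulting biases depend on $Z$, which Definition 3.1 does not allow. A second coupling replaces them with leave-one-out posterior means that are independent of $Z$.
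- **Localize the error.** Both couplings preserve conditional means. The label changes are therefore multiplied only by the difference between the test oracle and the pilot, which (4.1) controls.

### 4.3 The Minimax Excess Risk

**Theorem 4.3 (Main theorem).** For every class $\mathcal F$ and all $m,u\ge1$,

$$
\mathfrak C_u\ \le\ \mathcal T(m,u)\ \le\ \mathfrak C_u+C\,\frac Nm\,\mathfrak W_N. \tag{4.3}
$$

If $\mathcal F$ is convex, then $\mathfrak W_k\le\mathfrak C_k/(2\beta^2\gamma)$ for every $k$. In particular, for convex $\mathcal F$ and $u\le m$,

$$
\mathfrak C_u\ \le\ \mathcal T(m,u)\ \le\ \Big(1+C\,\frac um\Big)\mathfrak C_u. \tag{4.4}
$$

**Proof roadmap for Theorem 4.3.** By minimax duality, $\mathcal T(m,u)=\sup_\pi\{H(m)-\Lambda(u)\}$. Product priors give the lower bound. For the upper bound, (4.2) gives a quadratic recursion for $H(ju)-\Lambda(u)-\mathfrak C_u$, whose solution is $\mathcal O(\varepsilon_u/j)$. See Appendix B.4.

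**Corollary 4.4 (The fixed point has the minimax order).** Let $\mathcal F$ be convex with more than one element, and let $2\le u\le m$. For every label vector, the majorants in [6, Theorem 4.4] can be chosen with fixed points at most $C\,\mathcal T(m,u)$. Hence ERM satisfies

$$
\mathcal E\le C\big(\mathcal T(m,u)+x/u\big)
$$

with probability at least $1-3e^{-x}$, for every $x>0$.

**Example 4.5 (Sharpness).** Take the squared loss and even $n$. Let $s\in\{-1,1\}^n$ have sum zero, and let $\mathcal F=\{w+vs:|v|\le c\}$ for fixed $w\ge0$ and $c>0$ with $w+c<1$. Let $u\to\infty$.

1. If $w=0$ and $u/m\to\kappa\in(0,1]$, then $\liminf\mathcal T(m,u)/\mathfrak C_u\ge1+\kappa$. So the order $u/m$ in (4.4) is optimal.
2. If $u/m\to0$, the worst-case expected excess risk of ERM is at least $\big(\frac{1+w}{1-w}-o(1)\big)\mathcal T(m,u)$.

The corollary and the example are proved in Appendix B.5.

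### 4.4 Comparison with Earlier Bounds

Independent random labels are a standard source of lower bounds. Jia, Polyanskiy and Rakhlin [15] use them for online transductive regression. Liang, Rakhlin and Sridharan [12] relate inductive regret to offset complexities, with a star hull in the upper bound and a worst-case design in the lower bound. Theorem 4.3 has the same leading quantity on both sides, for each fixed design.

The closest exact result is that of Dughmi, Kalayci and York [8]. For the binary zero-one loss, they express the optimal leave-one-out error through the empirical Rademacher complexity. That loss has no curvature, so localization does not arise. Qian and Xu [16] treat general losses, with a factor larger than one on the comparator's loss. The classical exact minimax constant in regression, due to Pinsker [17], concerns well-specified estimation over ellipsoids.

## 5 Applications

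### 5.1 Transductive Learning with the Logarithmic Loss

The comparison with independent labels also works for an unbounded loss. Let $\mathcal Y$ be finite, and let $\mathcal P$ be any nonempty family of conditional distributions $p(\cdot\mid x)$ on $\mathcal Y$, indexed by $x\in\mathcal X$. A prediction is a distribution $a$ on $\mathcal Y$, with loss $-\log a(y)$. For $x\in\mathcal X^k$, put $p^*(y\mid x)=\sup_{p\in\mathcal P}\prod_ip(y_i\mid x_i)$. Define

$$
\mathsf S_k=\sup_{x\in\mathcal X^k}\ \sup_{q=q_1\otimes\cdots\otimes q_k}\ 2\log\sum_{y\in\mathcal Y^k}\sqrt{q(y)\,p^*(y\mid x)},\qquad \bar{\mathsf S}_k=\max_{j\le k}\mathsf S_j,
$$

where $q$ ranges over product distributions.

Let $\mathcal T_{\log}(m,u)$ be the supremum over $x\in\mathcal X^n$ of the minimax excess risk. Define $\mathcal T^{\rm full}_{\log}(m,u)$ in the same way, with the smallest full-sample average loss in place of the test oracle's loss. For $u=1$ this is the leave-one-out excess risk. Label vectors that give the comparator infinite expected loss are excluded. Call a feature *neutral* if all members of $\mathcal P$ agree there, as at $x=0$ in a generalized linear model without intercept.

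**Theorem 5.1 (Logarithmic loss).** For all $m,u\ge1$,

$$
\frac{\mathsf S_{2n}}{2n}\le\mathcal T^{\rm full}_{\log}(m,u)\le\frac{12\,\bar{\mathsf S}_m}{m+1},
\qquad
\frac{\mathsf S_{2n}}{2n}\le\mathcal T_{\log}(m,u)\le\frac{12\,\bar{\mathsf S}_N}{N}.
$$

If a neutral feature exists, then $\mathsf S_k$ is nondecreasing. In that case the minimax leave-one-out excess risk lies in $[\mathsf S_n/(2n),\,12\,\mathsf S_n/n]$, and $\mathcal T_{\log}(m,u)\asymp\mathsf S_n/n$ whenever $u\asymp m$.

**Proof roadmap for Theorem 5.1.** The entropy variational inequality replaces the coupling. It shows that $k-1$ further labels halve the gap between the Bayes excess risk and $\mathsf S_k/k$. We apply this twice at each dyadic $k$. The prior proportional to $\sqrt{qp^*}$ gives the lower bound. See Appendix B.6.

By Cauchy–Schwarz, $\mathsf S_k$ is at most $\sup_x\log\sum_yp^*(y\mid x)$, Shtarkov's sequential regret [18]. The latter cannot characterize batch learning, since it contains an extra factor $\log k$ already for the Bernoulli model. Shtarkov-type integrals appear in the upper bounds of Grünwald and Mehta [19], and Fogel and Feder [20] study the leave-one-out problem for particular models.

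### 5.2 Transductive Kernel Learning

Let $\mathbf K$ be a positive semidefinite Gram matrix with $\mathbf K_{ii}\le1$, and let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $\mathbf K/n$. Take the squared loss and $\mathcal F=\{\mathbf Ka:a^\top\mathbf Ka\le\mu^2\}$ with $0<\mu<1$. The spectral term in [6, Theorem 5.2] is the minimum over $Q\in\{0,\dots,n\}$ of

$$
r(u,m,Q)=\frac Qu+\frac Qm+\Big(\frac1u\sum_{q>Q}\hat\lambda_q\Big)^{1/2}+\Big(\frac1m\sum_{q>Q}\hat\lambda_q\Big)^{1/2}.
$$

The minimax rate differs in the last term. Define

$$
\rho(u,m,Q)=\frac Qu+\frac Qm+\Big(\frac1u\sum_{q>Q}\hat\lambda_q\Big)^{1/2}+\Big(\frac1m\sum_{q>Q}\hat\lambda_q^2\Big)^{1/3}.
$$

**Theorem 5.2 (Minimax rate for every Gram matrix).** There are $c,C>0$ depending only on $\mu$ such that, for all $m,u\ge1$,

$$
c\min_Q\rho(u,m,Q)-\frac CN\ \le\ \mathcal T(m,u)\ \le\ C\min_Q\rho(u,m,Q).
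$$

**Proof roadmap for Theorem 5.2.** For $u\le m$ we estimate the complexities in Theorem 4.3. For $u>m$ we apply the full-sample ridge smoother to the reweighted training labels. Signs of a weakly correlated Gaussian vector give the matching lower bound. See Appendix B.7.

For $u\le m$, the last term of $r$ is at most the third, so the spectral bound of [6] is optimal. For $u\gg m$ it need not be. If $\mathbf K/n$ has $m$ eigenvalues equal to $1/m$ and $u\ge m^{4/3}$, then $\min_Qr\asymp m^{-1/2}$, whereas $\mathcal T(m,u)\asymp m^{-2/3}$. Spectral estimates of local complexity go back to Mendelson [21], and the sum of squared eigenvalues is familiar from the variance of ridge regression [22].

## 6 Conclusion

For convex classes and $u\le m$, the minimax excess risk of transductive learning is the amount by which the test oracle overfits independent labels, up to a factor $1+\mathcal O(u/m)$. The fixed-point bound of [6] therefore has the right order, although ERM need not have the right constant. The same comparison characterizes transduction under the logarithmic loss. For kernels, a large unlabeled set permits a rate below the local-complexity bound, and we have determined that rate.

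## A Mathematical Tools

**Theorem A.1 (Contraction with an offset [23]).** Let $c,h_1,\dots,h_k$ be bounded real functions of a parameter $\theta$, and let $\phi_i$ be $L$-Lipschitz on the range of $h_i$. Then

$$
\mathbb E\sup_\theta\Big[c(\theta)+\sum_i\sigma_i\phi_i(h_i(\theta))\Big]\le\mathbb E\sup_\theta\Big[c(\theta)+L\sum_i\sigma_ih_i(\theta)\Big].
$$

**Theorem A.2 (Minimax theorem [24]).** Let $R_1,\dots,R_M$ be continuous convex functions on a convex subset of a Euclidean space. Then $\inf_a\max_jR_j(a)=\sup_\pi\inf_a\sum_j\pi_jR_j(a)$, where $\pi$ ranges over probability vectors.

The next result is used only in Corollary 4.4. We state it with a single majorant for both localized classes.

**Theorem A.3 ([6, Theorem 4.4]).** Let $N\ge2$. Suppose that the losses lie in $[0,L_0]$ and that all empirical minima are attained. Let $f_0$ minimize $P_n\ell_f$, put $g_f=\ell_f-\ell_{f_0}$, and assume $P_ng_f^2\le B_0P_ng_f$ for all $f$. Define

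$$
\mathcal H(r)=\Big\{h:\inf_{\ell_{f_1}-\ell_{f_2}=h}2B_0P_n(g_{f_1}+g_{f_2})\le r\Big\},\qquad
\mathcal H^*(r)=\{g_f:B_0P_ng_f\le r\}.
$$

Let $\psi\ge0$ be nondecreasing, with $\psi(r)/\sqrt r$ nonincreasing and with fixed point $r_0>0$. Suppose that, for $r\ge r_0$, $\psi(r)$ bounds $\mathbb E\sup_h\pm(P_Z-P_n)h$ and $\mathbb E\sup_h\pm(P_{\bar Z}-P_n)h$, where $h$ ranges over either class or over the squares of its members. Then ERM satisfies $\mathcal E\le C(B_0,L_0)(r_0+x/N)$ with probability at least $1-3e^{-x}$.

## B Detailed Proofs

### B.1 Duality and the Learning Curve

**Lemma B.1.**

(a) For $a\in\mathbb R$ and $\eta\in[-1,1]$, we have $\ell(a,\eta)-\underline\ell(\eta)\ge\frac12(A'(a)-\eta)^2$.

(b) If $\eta'\in[-1,1]$ is random and $\eta=\mathbb E[\eta'\mid\mathcal G]$, then $\mathbb E(\eta'-\eta)^2\le2\,\mathbb E[\underline\ell(\eta)-\underline\ell(\eta')]$.

(c) The curve $H$ is nonincreasing and $\Lambda$ is nondecreasing.

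(d) $\mathcal T(m,u)=\sup_\pi\{H(m)-\Lambda(u)\}\ge\mathfrak C_u\ge0$.

*Proof.* For (a), evaluate $\ell(\cdot,\eta)$ at $a-(A'(a)-\eta)$ and use $A''\le1$.

For (b), part (a) gives, for every $a$,

$$
\ell(a,\eta)-\mathbb E[\underline\ell(\eta')\mid\mathcal G]\ge\tfrac12\mathbb E[(A'(a)-\eta')^2\mid\mathcal G]\ge\tfrac12\operatorname{Var}(\eta'\mid\mathcal G).
$$

Take the infimum over $a$ and then the expectation.

The first claim in (c) follows from (b). For the second, an average over $k+1$ points is the mean of its averages over $k$-subsets, and a minimum of means is at least the mean of the minima.

For (d), first restrict to binary labels. A learner is then a finite vector, and its expected excess risk for each $y$ is continuous and convex. Under a prior $\pi$, the infimum of the expected test loss is $H(m)$. Theorem A.2 gives the identity for binary labels.

For $y\in[-1,1]^n$, let $Y_i$ be independent signs with means $y_i$. Extend a binary learner by predicting $\mathbb E_Y\hat f(\bar Z,Y_{\bar Z})$. By convexity and the independence of $Y_Z$ and $Y_{\bar Z}$, its test loss at $y$ is at most the expected test loss at $Y$. The oracle's loss is concave in the labels, so its value at $y$ is at least its expected value at $Y$. Real labels therefore do not increase the minimax value.

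The supremum of $H(m)-\Lambda(u)$ over product priors is $\mathfrak C_u$. Finally, for $f_0\in\mathcal F$ and $\eta=A'(f_0)$ we have $\underline\ell(\eta_i)=\ell(f_{0,i},\eta_i)$, so $\mathfrak C_u\ge0$. ∎

### B.2 Proof of Theorem 4.1

Fix $f_0\in\mathcal F$. For a probability measure $\theta$ on $\mathcal F$, put $v_\theta=\int(f-f_0)^2d\theta(f)$.

**Lemma B.2.** Let $(S,Z)$ be as in Theorem 4.1. Let $\phi_i$ be $2$-Lipschitz on $[-b,b]$, and put $G_\theta(i)=\phi_i(\bar\theta_i)$. Then

$$
\mathbb E\sup_\theta\{(P_Z-P_S)G_\theta+\nu P_Zv_\theta-3\nu P_Sv_\theta\}\le\varepsilon_k/3, \tag{B.1}
$$

$$
\mathbb E\sup_\theta\{(P_n-P_S)G_\theta-3\nu P_Sv_\theta\}\le\varepsilon_k/3. \tag{B.2}
$$

*Proof.* The expression in (B.1) equals $(P_Z-P_S)(G_\theta+2\nu v_\theta)-\nu(P_Z+P_S)v_\theta$. Pair the points of $S$ and $Z$ at random. Exchanging the points within any set of pairs preserves the joint law. So the left side of (B.1) is at most

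$$
2\,\mathbb E\sup_\theta P_Z\big[\sigma G_\theta-\tfrac\nu2v_\theta\big]+2\,\mathbb E\sup_\theta P_Z\big[2\nu\sigma v_\theta-\tfrac\nu2v_\theta\big].
$$

In the first term, Theorem A.1 replaces $G_\theta$ by $2(\bar\theta-f_0)$. Both objectives are then linear in $\theta$, so point masses suffice. Write $h=f-f_0$. In the second term, Theorem A.1 replaces $\sigma h^2$ by $4b\sigma h$, since $|h|\le2b$. The sum is at most

$$
4\,\mathbb E\sup_fP_Z\big[\sigma h-\tfrac\nu4h^2\big]+16b\nu\,\mathbb E\sup_fP_Z\big[\sigma h-\tfrac1{16b}h^2\big]\le(4+16b\nu)\mathfrak W_k .
$$

For (B.2), use $P_n-P_S=\frac{n-k}n\mathbb E[P_Z-P_S\mid S]$, Jensen's inequality, and (B.1) for the functions $\frac{n-k}n\phi_i$. ∎

*Proof of Theorem 4.1.* The minimizer $\hat\theta$ exists by compactness. The derivative of the objective from $\hat\theta$ toward the point mass at $g\in\mathcal F$ is nonnegative:

$$
P_S\Big[(A'(\tilde f)-y)(g-\tilde f)+\ell_g-\int\ell_f\,d\hat\theta\Big]\ge0.
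$$

Strong convexity gives

$$
(A'(\tilde f)-y)(g-\tilde f)\le\ell_g-\ell_{\tilde f}-\tfrac\alpha2(g-\tilde f)^2,
\qquad
\int\ell_f\,d\hat\theta\ge\ell_{\tilde f}+\tfrac\alpha2\int(f-\tilde f)^2d\hat\theta .
$$

Therefore

$$
P_S(\ell_{\tilde f}-\ell_g)\le-\frac\alpha4P_S\int(f-g)^2d\hat\theta\qquad\text{for all }g\in\mathcal F. \tag{B.3}
$$

Let $f_0$ minimize $P_n\ell_f$. Put $v=v_{\hat\theta}$ and $w=(g-f_0)^2$, so that $v+w\le3\big(v+\int(f-g)^2d\hat\theta\big)$. Average (B.3) at $g$ and at $f_0$. Since $P_n(\ell_{f_0}-\ell_g)\le0$ and $\alpha/24=6\nu$, we obtain

$$
P_S(\ell_{\tilde f}-\ell_g)\le-6\nu P_S(v+w)+\tfrac12(P_n-P_S)(\ell_g-\ell_{f_0}).
$$

Also $(\tilde f-g)^2\le2v+2w$. The expression in (4.1) is thus at most

$$
\begin{aligned}
&\big\{(P_Z-P_S)(\ell_{\tilde f}-\ell_{f_0})+\nu P_Zv-3\nu P_Sv\big\}\\
&\quad+\big\{(P_Z-P_S)(\ell_{f_0}-\ell_g)+\nu P_Zw-3\nu P_Sw\big\}\\
&\quad+\big\{\tfrac12(P_n-P_S)(\ell_g-\ell_{f_0})-3\nu P_Sw\big\}.
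\end{aligned}
$$

The loss is $2$-Lipschitz on $[-b,b]$. By Lemma B.2, each of the three terms has expected supremum at most $\varepsilon_k/3$. ∎

### B.3 Proof of Theorem 4.2

*Proof outline.* We define three sets of posterior means, bound their distances, couple the corresponding labels, and compare the oracle losses. Write $\varepsilon=\varepsilon_u$ and $\Delta=H(t)-H(t+u)$.

*Step 1. Define the posterior means.* Independently draw $y\sim\pi$, a uniform ordering $\omega$ of $[n]$, and a uniform ordered sample $Z=(i_1,\dots,i_u)$ without replacement. Let $T$ consist of the first $t$ entries of $\omega$ outside $Z$. Let $\mathcal G$ be generated by $(\omega,Z,y_T)$. On $Z$, define

$$
q_i=\mathbb E[y_i\mid\mathcal G],\qquad p_{i_j}=\mathbb E[y_{i_j}\mid\mathcal G,y_{i_1},\dots,y_{i_{j-1}}].
$$

Let $y^\circ$ be a conditionally independent copy of $y$ given $\mathcal G$. Then $(\omega,Z,y^\circ)$ has the same law as $(\omega,Z,y)$.

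For every $i\in[n]$, let $T_i$ consist of the first $t+u$ entries of $\omega$ other than $i$. Let $\eta_i$ be the $\pi$-conditional mean of label $i$ given that the labels on $T_i$ equal $y^\circ_{T_i}$. The vector $\eta$ is a function of $(\omega,y^\circ)$, so it is independent of $Z$. For $i\in Z$ we have $T\subseteq T_i$, and hence $\mathbb E[\eta_i\mid\mathcal G]=q_i$.

Each conditioning set is uniform given the target index. Thus

$$
\mathbb EP_Z\underline\ell(q)=H(t),\qquad \mathbb E\,\underline\ell(p_{i_j})=H(t+j-1),\qquad \mathbb EP_Z\underline\ell(\eta)=H(t+u).
$$

Put $D_i=|p_i-q_i|+|\eta_i-q_i|$. By Lemma B.1(b) and (c),

$$
\mathbb EP_ZD^2\le8\Delta. \tag{B.4}
$$

*Step 2. Use the pilot.* Train $\tilde f$ on the first $u$ points of $T$, so that it is $\mathcal G$-measurable. Let $R=\mathbb EP_Z\ell_{\tilde f}$, and let $f^Z$ be a test oracle for $y$. We have $R\ge H(t)\ge H(m)\ge\Lambda(u)$. Theorem 4.1 therefore gives

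$$
\mathbb EP_Z(f^Z-\tilde f)^2\le2\varepsilon/\nu,\qquad R-H(t)\le\varepsilon. \tag{B.5}
$$

Let $J=\{i\in Z:|q_i|>1-\beta/2\}$, which is $\mathcal G$-measurable. On $J$ we have $|A'(\tilde f_i)-q_i|\ge\beta/2$. Since $R-H(t)=\mathbb EP_Z[\ell(\tilde f,q)-\underline\ell(q)]$, Lemma B.1(a) yields

$$
\mathbb EP_Z\mathbf 1_J\le8\varepsilon/\beta^2. \tag{B.6}
$$

*Step 3. Couple the labels.* For $r,s\in[-1,1]$, let $M_{r\to s}$ flip a sign $x$ with probability $(x(r-s))_+/(1+xr)$, where $0/0=0$. Applied to a sign of mean $r$, it produces a sign of mean $s$, and the overall flip probability is $|r-s|/2$. Using fresh independent randomness, set

$$
y'_i=M_{p_i\to q_i}(y_i),\qquad y''_i=M_{q_i\to\eta_i}(y'_i),\qquad i\in Z.
$$

Given $\mathcal G$, $y^\circ$ and the pairs $(y_{i_l},y'_{i_l})$ with $l<j$, the label $y_{i_j}$ has mean $p_{i_j}$. So $y'_{i_j}$ has conditional mean $q_{i_j}$. It follows that, given $(\mathcal G,y^\circ)$, the $y'_i$ are independent with means $q_i$, and the $y''_i$ are independent with means $\eta_i$.

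Because $\eta$ is independent of $Z$, Definition 3.1 applies conditionally on $\eta$. It gives

$$
H(t+u)-\mathbb E\min_{f\in\mathcal F}P_Z\,\ell(f,y'')\le\mathfrak C_u. \tag{B.7}
$$

*Step 4. Compare the oracle losses.* Use $f^Z$ as a candidate in (B.7), and note that $\ell(f^Z,y'')=\ell(f^Z,y)+f^Z(y-y'')$. Both $y_i$ and $y''_i$ have conditional mean $q_i$ given $\mathcal G$, so $\mathbb EP_Z[\tilde f(y-y'')]=0$. Hence

$$
H(t+u)-\Lambda(u)\le\mathfrak C_u+\mathbb EP_Z\big[(f^Z-\tilde f)(y-y'')\big]. \tag{B.8}
$$

Suppose $i\in Z\setminus J$. Whenever either flip has positive probability, its denominator is at least $1-|q_i|\ge\beta/2$. Therefore

$$
\Pr(y''_i\ne y_i\mid\mathcal G,y,y^\circ)\le2D_i/\beta .
$$

This conditioning determines $f^Z$ and $\tilde f$. By Cauchy–Schwarz, (B.4) and (B.5), these indices contribute to (B.8) at most

$$
\frac4\beta\,\mathbb EP_Z\big[|f^Z-\tilde f|\,D\big]\le\frac{16}\beta\sqrt{\varepsilon\Delta/\nu}.
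$$

For $i\in J$, use $|f^Z_i-\tilde f_i|\le2b$ and $\Pr(y''_i\ne y_i\mid\mathcal G)\le\frac12\mathbb E[D_i\mid\mathcal G]$. By (B.4) and (B.6), these indices contribute at most

$$
2b\,\mathbb EP_Z[\mathbf 1_JD]\le\frac{16b}\beta\sqrt{\varepsilon\Delta}.
$$

Adding the two contributions proves (4.2). ∎

### B.4 Proof of Theorem 4.3

The lower bound is Lemma B.1(d). Fix a prior $\pi$. Theorem 4.1 gives $H(N)-\Lambda(N)\le\varepsilon_N$. If $u>m$, then $H(m)-\Lambda(u)\le\varepsilon_m$ by Lemma B.1(c), and (4.3) follows.

Now let $u\le m$ and $L=\lfloor m/u\rfloor\ge m/(2u)$. We may assume $H(m)-\Lambda(u)>\mathfrak C_u$. Then $\varepsilon_u>0$ and Theorem 4.2 applies. For $j\in[L]$, put

$$
x_j=\frac{H(ju)-\Lambda(u)-\mathfrak C_u}{c_*^2\,\varepsilon_u}>0 .
$$

We have $x_1\le1$, and (4.2) gives $x_{j+1}+x_{j+1}^2\le x_j$ for $j<L$. Since $\frac2{j+1}+\frac4{(j+1)^2}\ge\frac2j$, induction gives $x_j\le2/j$. Consequently

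$$
H(m)-\Lambda(u)\le\mathfrak C_u+\frac{2c_*^2\varepsilon_u}{L}\le\mathfrak C_u+4c_*^2\,\frac um\,\varepsilon_u .
$$

Taking the supremum over $\pi$ proves (4.3).

Finally, let $\mathcal F$ be convex and fix $f_0\in\mathcal F$. Put $\eta=A'(f_0)$. Given $\sigma$, draw independent signs $Y_i$ with means $\eta_i+\beta\sigma_i$. Unconditionally they are independent with means $\eta_i$. Jensen's inequality and $A''\le1$ give

$$
\mathfrak C_k\ge\mathbb E\sup_{f}P_B\big[\ell(f_0,Y)-\ell(f,Y)\big]\ge\mathbb E\sup_{h\in\mathcal F-f_0}P_B\big[\beta\sigma h-\tfrac12h^2\big].
$$

Since $2\beta\gamma\le1$, convexity allows us to replace $h$ by $2\beta\gamma h$. The objective becomes $2\beta^2\gamma\,P_B[\sigma h-\gamma h^2]$. Taking the supremum over $f_0$ gives $\mathfrak C_k\ge2\beta^2\gamma\,\mathfrak W_k$. ∎

### B.5 Proofs of Corollary 4.4 and Example 4.5

*Proof of Corollary 4.4.* Let $S$ be a uniform $u$-subset of $\bar Z$. Then $P_Z-P_n=\frac mn\mathbb E[P_Z-P_S\mid Z]$ and $P_{\bar Z}-P_n=-\frac um(P_Z-P_n)$. By the pairing argument of Lemma B.2, each of the four expectations in Theorem A.3 is at most $2\,\mathbb E\sup_hP_Z(\sigma h)$, for any class of functions $h$.

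Let $f_0$ minimize $P_n\ell_f$. Put $\mathcal B_r=\{h\in\mathcal F-f_0:P_nh^2\le r\}$ and $\mathfrak R(r)=\mathbb E\sup_{\mathcal B_r}P_Z(\sigma h)$. By contraction, $\mathbb E\sup_{\mathcal B_r}P_Zh^2\le r+8b\,\mathfrak R(r)$. For $0<s\le1$, inserting $sh$ in Definition 3.2 gives

$$
s\,\mathfrak R(r)\le\mathfrak W_u+\gamma s^2\big(r+8b\,\mathfrak R(r)\big).
$$

Here $8b\gamma\le1/2$, and $\mathfrak W_u>0$ because $\mathcal F$ contains a segment. For $r\ge\mathfrak W_u$, the choice $s=\sqrt{\mathfrak W_u/r}$ gives $\mathfrak R(r)\le4\sqrt{\mathfrak W_ur}$.

After adding a constant, the loss is nonnegative and bounded by $C$. Strong convexity gives $P_ng_f\ge\frac\alpha2P_n(f-f_0)^2$, so the Bernstein condition holds with $B_0=8/\alpha$. Every member of $\mathcal H(r)\cup\mathcal H^*(r)$ then has the form $\ell_{f_1}-\ell_{f_2}$ with $f_1-f_0,\,f_2-f_0\in\mathcal B_r$. By contraction, $\psi(r)=32(1+8b)\sqrt{\mathfrak W_ur}$ is a valid majorant. Its fixed point is $C\mathfrak W_u$, which is at most $C\,\mathcal T(m,u)$ by Theorem 4.3. Apply Theorem A.3. ∎

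*Proof for Example 4.5.* Put $z_i=s_i(y_i-w)$. Fitting $v$ amounts to fitting a constant to $z$. The oracle's mean squared error is therefore at least the sample variance of $z$ on $Z$.

For independent labels with means $\eta$, that sample variance has expectation at least $\frac{u-1}u\{1-P_n\eta^2+(P_n\eta-w)^2\}$. Here we use that the variance of $s(\eta-w)$ under $P_n$ is at least its squared covariance with $s$. Hence

$$
2u\,\mathfrak C_u\le\max_e\{1-e^2-(u-1)(e-w)^2\}=1-\tfrac{u-1}uw^2. \tag{B.9}
$$

In both parts below, the constraint $|v|\le c$ is active with probability exponentially small in $u$, by Hoeffding's inequality.

For part 1, let the $z_i$ be independent signs with a common mean $v$. Give $v$ the squared-cosine prior on $[-m^{-1/4},m^{-1/4}]$. By the van Trees inequality [25], every learner loses at least $(1-o(1))/(2m)$ relative to $vs$. The oracle gains $(1-o(1))/(2u)$ relative to $vs$. Compare the sum with (B.9).

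For part 2, take $y\equiv-1$. Then $P_{\bar Z}z=-\frac umP_Zz$ and $\mathbb E(P_Zz)^2=(1+w)^2m/(u(n-1))$. ERM therefore has expected excess risk $(1+o(1))(1+w)^2/(2u)$. Compare with (B.9) and (4.4). ∎

### B.6 Proof of Theorem 5.1

For a design and a prior on admissible label vectors, define $H$ and $\Lambda$ as in Definition 3.3, with Shannon entropy as the Bayes risk. They are monotone as before. Theorem A.2, applied to strictly positive predictions, shows that the two minimax values for a fixed design are $\sup_\pi\{H(m)-\Lambda(u)\}$ and $\sup_\pi\{H(m)-\Lambda(n)\}$. Put $G_k(t)=H(t)-\Lambda(k)$.

*Step 1. Prove a one-step bound.* Let $T$ and $B$ be disjoint uniform sets of sizes $t$ and $k$. Let $\pi'$ be the law of $y_B$ given $(T,B,y_T)$, and let $q$ be the product of its marginals. The entropy variational inequality gives

$$
\mathbb E_{\pi'}\log\frac{p^*}q\le2\,\mathrm{KL}(\pi'\|q)+2\log\sum\sqrt{qp^*}\le2\,\mathrm{KL}(\pi'\|q)+\mathsf S_k .
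$$

The left side has expectation $kG_k(t)$. By the chain rule,

$$
\mathbb E\,\mathrm{KL}(\pi'\|q)=\sum_{j=0}^{k-1}\{H(t)-H(t+j)\}\le k\{G_k(t)-G_k(t+k-1)\}.
$$

Combining these inequalities yields

$$
G_k(t+k-1)\le\tfrac12G_k(t)+\frac{\mathsf S_k}{2k}. \tag{B.10}
$$

*Step 2. Iterate.* We claim that $G_k(4k-4)\le3\bar{\mathsf S}_k/(2k)$ for powers of two $k\le m/4+1$ with $\Lambda(k)$ finite. For $k=1$, (B.10) gives $G_1(0)\le\mathsf S_1$. If the claim holds for $k$, then $G_{2k}(4k-4)\le3\bar{\mathsf S}_{2k}/(2k)$. Two applications of (B.10) reduce the coefficient $3$ first to $2$ and then to $3/2$. They end at time $8k-6\le4(2k)-4$, which proves the claim.

For the full-sample comparator, take the largest power of two $k\le m/4+1$. Then $(m+1)/8\le k\le m$. For the test oracle, require also $k\le u$, so that $N/8\le k\le N$. Monotonicity of $H$ and $\Lambda$ gives both upper bounds.

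*Step 3. Prove the lower bound.* Fix a design of size $2n$ and a product distribution $q$ with $M=\sum\sqrt{qp^*}>0$. On this design take the prior $\pi=\sqrt{qp^*}/M$. Put $D=\mathrm{KL}(\pi\|q)$ and $a=\mathbb E_\pi\log(1/q)/(2n)$. Since $\mathbb E_\pi\log(p^*/q)=2D+2\log M$, we have

$$
\Lambda(2n)=a-\frac{D+\log M}n .
$$

The chain rule gives $D=\sum_{t=0}^{2n-1}\{a-H(t)\}$. The summands are nonnegative and nondecreasing, so $a-H(m)\le D/n$. Thus

$$
H(m)-\Lambda(n)\ge H(m)-\Lambda(2n)\ge\frac{\log M}n .
$$

The left side is the Bayes excess risk against the full-sample comparator, averaged over subdesigns of size $n$. It is therefore at most $\mathcal T^{\rm full}_{\log}(m,u)\le\mathcal T_{\log}(m,u)$. Take the supremum over the design and $q$.

Finally, append a neutral feature and choose the new factor of $q$ to be the common prediction there. The sum defining $\mathsf S_k$ is unchanged, so $\mathsf S_{k+1}\ge\mathsf S_k$. ∎

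### B.7 Proof of Theorem 5.2

Here $\ell(a,y)=a^2/2-ay$ and $b=\mu$. We may assume $\mathbf K\ne0$. Write $\mathbf K_{ij}=\langle\phi_i,\phi_j\rangle$, so that $\mathcal F$ consists of the vectors $(\langle w,\phi_i\rangle)_i$ with $|w|\le\mu$. Let $\Sigma=P_n\phi\phi^\top$. For $\tau>0$, put

$$
z_i=(\Sigma+\tau)^{-1/2}\phi_i,\qquad \mathbf W_{ij}=\langle z_i,z_j\rangle/n,\qquad d_j(\tau)=\operatorname{tr}\mathbf W^j=\sum_q\Big(\frac{\hat\lambda_q}{\hat\lambda_q+\tau}\Big)^j .
$$

Then $|z_i|^2\le1/\tau$ and $d_2\le d_1$. The vector $\mathbf Wy$ has parameter $w_y=(\Sigma+\tau)^{-1}P_n(y\phi)$, and

$$
P_n(\mathbf Wy)^2+\tau|w_y|^2=\langle y,\mathbf Wy\rangle_n. \tag{B.11}
$$

For $j=1,2$ and every $Q$, we have $d_j\le Q+\tau^{-j}\sum_{q>Q}\hat\lambda_q^j$. The reverse inequality holds up to a factor $4$ when $Q=\#\{q:\hat\lambda_q>\tau\}$. Optimizing over $\tau$ shows that

$$
\min_Q\rho(u,m,Q)\asymp\Psi:=\inf_{\tau>0}\Big\{\tau+\frac{d_1(\tau)}u+\frac{d_2(\tau)}m\Big\}.
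$$

*Step 1. Bound the offset complexity.* A difference of two members of $\mathcal F$ has a parameter with $|w|\le2$. Add the penalty $-\gamma\tau|w|^2$ in Definition 3.2 and maximize over all $w$. With $\Sigma_B=P_B\phi\phi^\top$, this gives

$$
\mathfrak W_k\le4\gamma\tau+\frac{\mathbb E\operatorname{tr}\Sigma_B(\Sigma_B+\tau)^{-1}}{4\gamma k}\le4\gamma\tau+\frac{d_1(\tau)}{4\gamma k}. \tag{B.12}
$$

The last step uses concavity of the trace function. For $u\le m$, Theorem 4.1 now gives $\mathcal T(m,u)\le C\Psi$.

*Step 2. Prove the upper bound for $u>m$.* Replacing $\tau$ by $\tau+d_1(\tau)/n$ at most doubles the objective in $\Psi$. So we may assume $\tau\ge d_1/n$. For $i\in Z$, predict

$$
\hat f_i=\frac{n-1}m\sum_{j\in\bar Z}\mathbf W_{ij}y_j .
$$

Given $i\in Z$, this has mean $(\mathbf Wy)_i-\mathbf W_{ii}y_i$ and variance at most $\frac nm\sum_j\mathbf W_{ij}^2$. Using (B.11), $\mathbf W_{ii}\le1$ and $|(\mathbf Wy)_i|\le|w_y|$, we get

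$$
\mathbb EP_Z\ell_{\hat f}\le-\tfrac12\langle y,\mathbf Wy\rangle_n-\tfrac\tau2|w_y|^2+\frac{d_1}n\Big(|w_y|+\frac32\Big)+\frac{d_2}{2m}
\le-\tfrac12\langle y,\mathbf Wy\rangle_n+\frac{2d_1}n+\frac{d_2}{2m}.
$$

Let $f_0$ minimize $P_n\ell_f$. Comparison with the ridge objective gives $P_n\ell_{f_0}\ge-\frac12\langle y,\mathbf Wy\rangle_n-\frac\tau2$.

It remains to compare $f_0$ with the test oracle. Let $S$ be uniform of size $k=\lfloor n/2\rfloor$, so that $u/3\le k\le u$. Optimality gives $P_n[(f_0-y)h]\ge0$ for $h\in\mathcal F-f_0$. By monotonicity of the oracle curve and (B.2),

$$
P_n\ell_{f_0}-\mathbb E\min_fP_Z\ell_f\le\mathbb E\sup_h\big\{(P_n-P_S)[(f_0-y)h]-\tfrac12P_Sh^2\big\}\le\varepsilon_k .
$$

Together with (B.12), these bounds give $\mathcal T(m,u)\le C\Psi$.

For the lower bound, define $\tau_1$ and $\tau_2$ by $u\tau_1=d_1(\tau_1)$ and $m\tau_2=d_2(\tau_2)$. Then $\Psi\le3\max\{\tau_1,\tau_2\}$. It suffices to prove $\tau_j\le C(\mathcal T(m,u)+1/N)$ for $j=1,2$.

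*Step 3. Bound $\tau_1$.* Take $\tau=\tau_1$. We may assume $d:=u\tau\ge1$. Use the labels $\sigma$, and put $\xi=\sum_{i\in Z}\sigma_iz_i$. Two distinct indices both belong to $Z$ with probability at most $(u/n)^2$. Hence

$$
\mathbb E|\xi|^2=ud,\qquad
\mathbb E|\xi|^4\le3\,\mathbb E\Big(\sum_{i\in Z}|z_i|^2\Big)^2\le6u^2d^2,\qquad
\mathbb E\sum_{i\in Z}\langle\xi,z_i\rangle^2\le2u^2d .
$$

For the event $E=\{|\xi|^2\le12ud\}$, it follows that $\mathbb E|\xi|^2\mathbf 1_E\ge ud/2$. The predictor $f_i=\frac\mu{4u}\langle\xi,z_i\rangle\mathbf 1_E$ has squared parameter norm at most $\frac34\mu^2$. Thus

$$
\mathcal T(m,u)\ge\mathfrak C_u\ge\mathbb EP_Z\big[\sigma f-\tfrac12f^2\big]\ge\frac{\mu\tau}8-\frac{\mu^2\tau}{16}\ge\frac{\mu\tau}{16}.
$$

*Step 4. Bound $\tau_2$.* If $u\le m$, then $\tau_2\le\tau_1$. So let $u>m$ and take $\tau=\tau_2$. We may assume $\tau\ge1/m$. Fix $\delta\in(0,1/2]$, to be chosen in terms of $\mu$. If $d_1(\tau)/n\ge\delta\tau$, then $\tau_1\ge\delta\tau$ and Step 3 applies. Assume therefore that $d_1(\tau)/n<\delta\tau$.

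Let $\zeta$ be centered Gaussian with covariance $(\delta n/m)\mathbf W$. Its coordinate variances are at most $1/2$. Add independent Gaussian noise to each coordinate to obtain a vector $g$ with unit variances, and put $y=\operatorname{sign}(g)$. The covariance $\mathbf R$ of $g$ satisfies $\mathbf R\succeq\frac12\mathbf I$.

We first bound the learner's gain. Let $B$ be uniform of size $2m$. By the chain rule and Pinsker's inequality, the relative entropy of $y_B$ with respect to uniform signs, averaged over $B$, is at least $-\sum_{t<2m}H(t)\ge-mH(m)$. By data processing and the inequality $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the same quantity is at most

$$
\tfrac12\,\mathbb E\|\mathbf R_B-\mathbf I\|_F^2\le2\delta^2d_2=2\delta^2m\tau .
$$

Hence $H(m)\ge-2\delta^2\tau$.

We next bound the oracle's gain. Put $U=\langle\zeta,\mathbf W\zeta\rangle_n/(\delta\tau)$ and $V=\langle y,\mathbf Wy\rangle_n/(\delta\tau)$. Then $\mathbb EU=1$ and $\mathbb EU^2\le3$. Since $|\mathbb Ey_iy_j|=\frac2\pi|\arcsin\mathbf R_{ij}|\le|\mathbf R_{ij}|$, we also have $\mathbb EV\le2$.

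Gaussian regression gives $\mathbb E\langle\mathbf W\zeta,y\rangle_n=\sqrt{2/\pi}\,\delta\tau$. By the Cauchy–Schwarz and Hölder inequalities,

$$
\sqrt{2/\pi}\le\mathbb E\sqrt{UV}\le\tfrac12+3^{1/4}\,2^{1/2}\Pr(V>\tfrac14)^{1/4}.
$$

So $\Pr(V>1/4)\ge c_0$ for an absolute constant $c_0>0$.

On this event take $f=\mu\mathbf Wy/(2\sqrt V)$, and otherwise take $f=0$. By (B.11), $f\in\mathcal F$, and on the event we have $-P_n\ell_f\ge\mu\delta\tau/8$. Therefore $-\Lambda(u)\ge-\Lambda(n)\ge c_0\mu\delta\tau/8$. Choosing $\delta=c_0\mu/32$ gives

$$
\mathcal T(m,u)\ge H(m)-\Lambda(u)\ge2\delta^2\tau_2 .\qquad∎
$$

## C Limitations and Future Work

The exact constant in (4.4) is obtained when $u=o(m)$. For $u\asymp m$ the theorem gives the order of the minimax risk, and the constant $C$ is large and not optimized. For $u\gg m$ we have matching bounds only for kernel balls. For nonconvex classes, the remainder in (4.3) need not be small relative to $\mathfrak C_u$.

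The minimax statements concern expected excess risk. We have not proved a high-probability bound with leading constant one. The learners that attain (4.4) and Theorem 5.1 come from minimax duality, and we do not give efficient implementations. The range condition $\beta>0$ is used in the couplings, and we do not know whether (4.4) holds without it.
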